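# Formulation Size Versus Number of Cuts in Generalized Benders Decomposition: Exponential Bounds for Cost-Independent Formulations of Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex hull formulation of an integer program needs a single Benders cut. This paper asks whether a smaller formulation can guarantee a moderate number of cuts. The question is answered for uncapacitated facility location with $n$ facilities and $m$ customers, where $m$ is a sufficiently large polynomial in $n$. The results cover every convex formulation that is independent of the costs and has at most $m^\theta$ complicating variables, $\theta<1$, whatever these variables represent. Cuts are affine and valid for the relaxation, and may be chosen with full knowledge of the optimum.

First, if $2^{(1-\theta-\varepsilon)n}$ cuts always prove exact optimality, then polynomially many copies of the relaxation describe the convex hull of binary quadratic programming in $\Omega(n/\log n)$ variables. Hence semidefinite formulations of size up to $2^{n^\gamma}$, for a constant $\gamma>0$, need more cuts than this for some costs. Written as mixed integer programs, they also need almost $n$ integer variables. Second, a linear formulation with $s$ inequalities needs $2^{(1-\varepsilon)n}/\max\{s,2^{\theta n}\}$ cuts for some costs, while $2^n/s$ cuts are attainable up to polynomial factors.

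## 1. Introduction

Generalized Benders decomposition (GBD) is commonly applied to models of the form

$$\text{minimize } c^Tz \quad\text{subject to}\quad (z,x,y)\in C,\quad y\in Y. \tag{1}$$

Here $z$ is the vector of decisions, $x$ is a vector of auxiliary variables, and $y\in\mathbb R^N$ is the vector of *complicating variables*. The set $C$ is convex, and $Y$ carries integrality or any other nonconvexity. One problem has many such models. When convergence is slow, the modeller can:

(a) tighten $C$ with more constraints and auxiliary variables;

(b) replace linear constraints by stronger convex ones, such as semidefinite constraints;

(c) choose different complicating variables, or more of them.

The algorithm is due to Benders (1962) for linear subproblems and to Geoffrion (1972) for convex ones. Geoffrion and Graves (1974) found that its speed depends greatly on the formulation. Magnanti and Wong (1981) proved that one suitable cut is enough for a convex hull formulation. Sahinidis and Grossmann (1991) extended this to convex formulations with zero relaxation gap. They inferred that tighter models should need fewer cuts, and recommended paying for tightness with additional variables and constraints.

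These results do not give the rate of exchange. Convex hull formulations of hard problems can have exponential size, while standard formulations may need exponentially many cuts. Between these extremes there might be a model of moderate size that needs a moderate number of cuts. NP-hardness does not directly exclude this, because the master problem is itself NP-hard.

Three lines of work come close to the question. The first bounds the effort for a fixed formulation or oracle. Hijazi *et al.* (2014) gave an exponential example for outer approximation and removed the difficulty by reformulating. Dey *et al.* (2023) bounded the size of general branch and bound trees for specific formulations. Basu *et al.* (2023) proved oracle lower bounds exponential in the number of integer variables.

The second line, begun by Yannakakis (1991), treats all formulations but demands the convex hull, which is the case of one cut. Fiorini *et al.* (2015) obtained superpolynomial size bounds for linear formulations, and Lee *et al.* (2015) for semidefinite ones.

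The third counts integer variables. Cevallos *et al.* (2018) showed that small mixed integer linear formulations of matching and maximum cut on $n$ vertices need $\Omega(n/\log n)$ of them. Schade *et al.* (2024) obtained $\Omega(n/\log^2n)$ for stable set and knapsack. These bounds say nothing once the master problem has enough variables.

This paper bounds the number of cuts when (a), (b) and (c) are all allowed. Section 2 defines the setting. Section 3 proves a converse to the one-cut theorems for facility location: a formulation that needs substantially fewer cuts than enumeration already contains the convex hull formulation of a hard problem. Section 4 determines the rate of exchange for linear formulations. The longer proofs are in the appendices.

## 2. Formulations and Benders Cuts

The uncapacitated facility location problem with $n$ facilities and $m$ customers is to minimize $c^Tz$, for costs $c\ge0$, over the set $Z$ of binary vectors $z=(o,a)$ satisfying

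$$\sum_{i}a_{ij}=1,\qquad a_{ij}\le o_i\qquad(i=1,\dots,n;\ j=1,\dots,m). \tag{2}$$

Its optimal value is denoted by $v^*(c)$.

A *formulation* consists of a convex set $C$ and an arbitrary set $Y\subset\mathbb R^N$, both independent of $c$, such that:

(i) each $z\in Z$ has a lift $p(z)=(z,x(z),y(z))\in C$ with $y(z)\in Y$;

(ii) problem (1) has value $v^*(c)$ for every $c\ge0$.

One lift is fixed for each $z$. The objective of the projected problem is

$$v_c(y)=\inf\{c^Tz:(z,x,y)\in C\}. \tag{3}$$

A *cut* is any affine function $L$ with $L\le v_c$ on $\mathbb R^N$. This includes the optimality cuts of GBD whenever $y$ enters the constraints linearly. Additively separable nonlinear terms in $y$ can be included by counting each as a complicating variable. The master problem minimizes the maximum of the cuts over $Y$. Feasibility cuts hold at every $y(z)$, and any number of them may be used without being counted.

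Call a nonempty set $A$ of optimal solutions *settled* if $v_c\ge v^*(c)$ on the convex hull of $y(A)$. Let $\kappa(c)$ be the least number of settled sets that cover all optimal solutions. This number does not depend on the starting point or the choice of multipliers.

**Theorem 1 (Settled Sets):**

(a) If $k$ cuts raise the value of the master problem to $v^*(c)$, then $k\ge\kappa(c)$. The same holds for the number of leaves of a completed branch and bound tree that branches on convex conditions on $y$ and takes its bounds from $C$.

(b) If $A$ is settled, then $v_c\ge v^*(c)$ on the whole affine hull of $y(A)$.

(c) If $Y=\mathbb Z^N$, then $\kappa(c)\le2^N$.

The proof is in Appendix A. Part (c) is a version of the known bound on mixed integer optimality certificates (Doignon, 1973; Basu *et al.*, 2017).

As an illustration, take three pairs of facilities and require exactly one in each pair to be open, with $y_i$ indicating which. For each $i<j$, one customer pays 1 when $y_i=y_j=0$, and another pays 1 when $y_i=y_j=1$. The standard relaxation gives

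$$v_c(y)=\sum_{i<j}|y_i+y_j-1|.$$

Six binary points attain the optimal value 1. They do not form one settled set, because $v_c=0$ at their average. They split into two settled sets, in the planes $\sum y_i=1$ and $\sum y_i=2$. The two cuts $\pm(3-2\sum y_i)$ prove optimality.

We also need a known result. Let $Q_b$ be the convex hull of the points $(\omega_i\omega_j)_{i\le j}$, $\omega\in\{0,1\}^b$. This full-dimensional polytope is the convex hull formulation of binary quadratic programming. A set has *semidefinite size* $s$ if it is defined by linear equations and a linear matrix inequality of order $s$.

**Theorem 2 (Lee *et al.*, 2015):** There is a constant $\gamma_0>0$ such that, for large $b$, the polytope $Q_b$ is not a linear image of a set of semidefinite size less than $2^{b^{\gamma_0}}$.

## 3. Application to Convex Formulations

Logarithms are to base 2. Fix $\theta,\varepsilon>0$ with $\theta+\varepsilon<1$. All lower bounds for facility location below assume that

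$$n\ge n_0,\qquad n^\alpha\le m\le2^{\sqrt n}, \tag{4}$$

where $n_0$ and $\alpha\ge\max\{3,1/\theta\}$ are constants depending only on $\theta$ and $\varepsilon$.

**Theorem 3 (Few Cuts Imply a Convex Hull):** Assume (4). Suppose a formulation has $N\le m^\theta$ and $\kappa(c)\le2^{(1-\theta-\varepsilon)n}$ for every $c\ge0$. Let $b=\lfloor\varepsilon n/(20\log n)\rfloor$. Then $Q_b$ is the projection of a set defined by at most $b^3$ copies of $C$ and linear equations.

The proof, in Appendix B, uses no property of $C$ beyond convexity. By Theorem 1(b), a cut that is exact at many optimal solutions makes the relaxation exact over an affine subspace of the $y$-space. The solutions used in the proof span only $2^{O(nN)}$ such subspaces. We construct costs that place many independent quadratic programs in each subspace containing many optimal solutions. If the relaxation fails on a constant fraction of these programs, a union bound shows that it fails on all such subspaces at once.

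Set $\gamma=\gamma_0/2$. For large $n$ we have $b^3\,2^{n^\gamma}<2^{b^{\gamma_0}}$, so Theorems 1–3 give the following.

**Corollary 3.1:** Assume (4). For every formulation with $N\le m^\theta$ and semidefinite size at most $2^{n^\gamma}$, there are costs for which proving optimality takes more than $2^{(1-\theta-\varepsilon)n}$ cuts. The same bound holds for the leaves of the trees in Theorem 1(a).

The standard formulation needs at most $2^n$ cuts. Thus, for small $\theta$ and $\varepsilon$, none of these reformulations improves its worst-case exponent appreciably.

**Corollary 3.2:** Assume (4). Every formulation with $Y=\mathbb Z^N$ and semidefinite size at most $2^{n^\gamma}$ has more than $(1-\theta-\varepsilon)n$ integer variables.

Indeed, either $N>m^\theta\ge n$, or Theorems 1(c), 2 and 3 apply. The integer variables may be unbounded. Since $n$ binary variables suffice and $\theta,\varepsilon$ are arbitrary, the leading constant is best possible.

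The method is not confined to facility location. Formulations of binary quadratic programming are defined in the same way, with $Z$ the vertex set of $Q_\nu$ and costs of either sign.

**Corollary 3.3:** For each $\eta\in(0,1)$ there is $\beta>0$ such that the following holds for large $\nu$. Every formulation of binary quadratic programming in $\nu$ variables, with $N\le\nu^{2-\eta}$ and semidefinite size at most $2^{\nu^\beta}$, needs more than $2^{\nu^\beta}$ cuts to prove optimality for some costs.

This is proved at the end of Appendix B.

**Remark 3.1:** Independence from the costs and some bound on $N$ are both necessary. If $C$ may depend on $c$, adding $c^Tz\ge v^*(c)$ makes one cut sufficient. If $N=n+nm$, one can take $y=z$, $Y=Z$ and the single cut $c^Ty$.

**Remark 3.2:** Multicut methods keep the opening variables in the master problem and generate separate cuts for fixed classes of customers. Giving zero costs to all classes but one reduces such a method to the present setting. The bounds then apply with $m$ replaced by the size of that class, provided this size meets the hypotheses. They do not apply with one class per customer.

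## 4. Application to Linear Formulations

For linear subproblems the bound can be made nearly exact, and it tolerates a positive stopping gap.

**Theorem 4 (Size Versus Cuts):** Assume (4). Suppose a formulation has $N\le m^\theta$ and $C$ is defined by linear equations and $s\ge1$ linear inequalities. Then there are integer costs in $[0,m^2]$ with the following property. If cuts $L_1,\dots,L_k$ satisfy $\max_jL_j(y(z))\ge v^*(c)-1$ for every optimal $z$, then

$$k\ \ge\ \frac{2^{(1-\varepsilon)n}}{\max\{s,\,2^{\theta n}\}}. \tag{5}$$

In particular, this many cuts are needed to bring the lower bound within 1 of the optimum.

The proof is in Appendix C.

**Corollary 4.1:** In Theorem 4, $sk\ge2^{(1-\theta-\varepsilon)n}$. If also $Y=\mathbb Z^N$, then $N+\log s\ge(1-\theta-\varepsilon)n$.

For the second statement, linear programming duality gives each settled set $A$ a cut that is at least $v^*(c)$ on $y(A)$. Theorem 1(c) therefore supplies $k\le2^N$ cuts that meet the condition of Theorem 4.

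The disjunctive construction of Balas (1985) shows that the dependence on $s$ is correct.

**Theorem 5 (Matching Formulations):** For each $N\in\{0,\dots,n\}$ there is a linear formulation with $N$ binary complicating variables and at most $3nm\,2^{n-N}$ inequalities on which Benders decomposition needs at most $2^N$ cuts.

*Proof:* Let $y=(o_1,\dots,o_N)$. For each opening pattern $\sigma$ of the other facilities, introduce $\lambda_\sigma\ge0$ and $a^\sigma_{ij}\ge0$. Require

$$\sum_\sigma\lambda_\sigma=1,\qquad\sum_ia^\sigma_{ij}=\lambda_\sigma,\qquad a_{ij}=\sum_\sigma a^\sigma_{ij}.$$

For $i\le N$ require $a_{ij}\le y_i$. For $i>N$ require $o_i=\sum_\sigma\lambda_\sigma\sigma_i$, and set $a_{ij}^\sigma=0$ when $\sigma_i=0$. For binary $y$, the feasible vectors $z$ form the convex hull of the solutions of (2) that agree with $y$. One optimality or feasibility cut for each $y$ therefore suffices. ∎

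Thus, for $2^{\theta n}\le s\le2^n$, the best worst-case number of cuts is $2^n/s$ up to a factor $2^{\varepsilon n}$. Up to that factor, dividing the number of cuts by a given amount requires multiplying the size of the model by the same amount.

## 5. Conclusions

For facility location with sufficiently many customers, no cost-independent linear or semidefinite formulation with at most $m^\theta$ complicating variables has both polynomial size and a subexponential worst-case number of cuts. For an arbitrary convex relaxation, a substantial saving over enumeration implies a convex hull formulation of a hard problem. For linear formulations and small $\theta$, the product of size and number of cuts must be nearly $2^n$ on the exponential scale.

These are worst-case statements about exact or nearly exact optimality. They do not cover a fixed relative gap, formulations built from the costs, or optimality cuts that use integrality and are invalid for the relaxation.

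## Appendix A: Proof of Theorem 1

(a) For each optimal $z$, some cut satisfies $L_j(y(z))\ge v^*(c)$. The set $\{y:L_j(y)\ge v^*(c)\}$ is convex, and $v_c\ge v^*(c)$ on it. Hence the optimal solutions that lift into it form a settled set, if there are any. The leaves of a tree likewise give convex sets that cover the points $y(z)$ and on which $v_c\ge v^*(c)$.

(b) Let $\bar p$ be the average of the lifts of $A$. Its cost is $v^*(c)$, and its $y$-part lies in the relative interior of $\operatorname{conv}y(A)$. Suppose $p\in C$ has smaller cost and its $y$-part lies in $\operatorname{aff}y(A)$. For small $t>0$, the point $(1-t)\bar p+tp\in C$ has cost below $v^*(c)$ and $y$-part in $\operatorname{conv}y(A)$. This is a contradiction.

(c) Let $D$ be the convex hull of the points $y(z)$ with $z$ optimal. Every point of $D$ lifts to a point of $C$ with cost $v^*(c)$. Call a face of $D$ *occupied* if its relative interior contains an integer point.

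On an occupied face $v_c\ge v^*(c)$. Otherwise, write the integer point as a convex combination of points of the face, with positive weight on one where $v_c<v^*(c)$. This gives a feasible point of (1) with cost below $v^*(c)$.

Each integer point of $D$ lies in a maximal occupied face. Choose an integer point in the relative interior of each maximal occupied face. If two chosen points agree modulo 2, their midpoint is integral. The smallest face containing the midpoint is then occupied and contains both faces, so the two faces coincide. There are thus at most $2^N$ maximal occupied faces. ∎

## Appendix B: Proof of Theorem 3

Throughout, $n$ is large and $N\le m^\theta$. Put $\delta=\varepsilon/5$. Let $w$ be the least even integer that is at least $(5/\delta)\log n$, and set

$$h=\left\lfloor\frac{\log m-4\log n}{w}\right\rfloor-2,\qquad q=\left\lfloor\frac n{wh}\right\rfloor,\qquad\ell=qh.$$

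Then $\log m-4\log n-3w\le wh\le\sqrt n$. Choosing $\alpha$ large in (4) gives $h\ge2$ and

$$(n^4m^\theta)^q\le2^{(\theta+\delta)n},\qquad n^{5\ell}\le2^{\delta n}. \tag{B-1}$$

Form $\ell$ disjoint *groups* of $w$ facilities, and arrange them into $q$ *blocks* of $h$ groups. A *word* selects $w/2$ facilities in every group. Let $W$ be the set of words. Since $\binom w{w/2}\ge2^w/(w+1)$ and $\ell w\ge n-\sqrt n$,

$$2\cdot2^{(1-\delta)n}\le|W|<2^n. \tag{B-2}$$

A *group item* is a group together with a selection in it, and a *block item* is defined likewise. A word can be viewed as its set of $\ell$ group items or as its set of $q$ block items.

A function on $W$ is *quadratic* if it is a sum of tables, one for each pair of groups, each depending only on the selections in that pair. The two groups may coincide. A function is *admissible* if it is a sum of tables, one for each choice of a block and a pair of groups.

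**Lemma B1:** There are fixed solutions $z(\xi)\in Z$, $\xi\in W$, with the following property. For every admissible $S$ with minimum zero, there are costs $c\ge0$ such that

$$c^Tz(\xi)-v^*(c)=S(\xi)\qquad(\xi\in W).$$

If the table entries are integers of absolute value at most $600n$, the costs can be taken to be integers in $[0,m^2]$.

*Proof:* Add a constant to each table to make it nonnegative. Each customer will have a fixed *free set* of facilities that serve it at no cost, and one price for all other facilities.

Create a customer for each table entry. Its price is the value of the entry. Its free set consists of the facilities, in the groups concerned, that the entry does not select. When the open facilities form a word, this customer must pay exactly when the word matches the entry.

Let $\Delta$ be one more than the sum of these prices, and give every facility opening cost $\Delta$. For each subset of $w/2+1$ facilities in a group, create a customer with that free set and price $(n+1)\Delta$. The total number of customers is at most $2n^32^{w(h+2)}\le m$. Any remaining customers have zero costs.

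With cheapest assignments, a word costs less than $(\ell w/2+1)\Delta$. Opening fewer than $w/2$ facilities in some group costs at least $(n+1)\Delta$. Any other opening pattern that is not a word costs at least $(\ell w/2+1)\Delta$. The optimum is therefore attained at a word.

Let $z(\xi)$ open the facilities of $\xi$. Assign each customer to the first open facility in its free set, or to the first open facility if there is none. This assignment is cheapest and does not depend on $S$. Its cost is $S(\xi)$ plus a constant, which must be $v^*(c)$. In the integer case all costs are at most $(n+1)(1200nm+1)\le m^2$. ∎

Write $p(\xi)$ and $y(\xi)$ for the lift of $z(\xi)$ and its $y$-part.

The next lemma is a version, with exponentially small failure probability, of the rectangle estimates for set disjointness of Babai *et al.* (1986) and Razborov (1992). A *sunflower* is a family of sets whose pairwise intersections all equal one set, the core. The remainders of the sets are its petals. By Erdős and Rado (1960), any family of more than $d!\,(T-1)^d$ sets of size $d$ contains a sunflower with $T$ members.

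**Lemma B2:** Let $B$ be a family of at most $2^n$ sets of size $d$. Mark each element independently with probability $\rho$, where $1/\rho\ge4d$ is an integer. Let $B_0$ and $B_1$ consist of the members with no mark and with exactly one mark. Let $U$ be a positive integer and $T=16U/\rho$.

Except with probability at most $2^ne^{-U}$, the family $B_1$ contains at least $(|B_0|-(dT)^d)/T$ disjoint subfamilies, each consisting of $U$ sets whose marked elements are distinct.

*Proof:* Before marking, remove sunflowers with $T$ members from $B$ until at most $(dT)^d$ sets remain. The petals of each sunflower are nonempty and disjoint. Each receives exactly one mark with probability at least $\rho(1-d\rho)\ge\rho/2$, independently of the others. The expected number of such petals is at least $8U$. By the Chernoff bound there are at least $U$, except with probability $e^{-U}$. Take a union bound over the sunflowers.

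At least $(|B_0|-(dT)^d)/T$ of the sunflowers contain a member of $B_0$. Each has an unmarked core and so supplies one subfamily. ∎

Apply this to group items, with $U=3n$ and $4\ell\le1/\rho\le4n^2$. Then $\ell T\le n^5$. By (B-1), each fixed $B\subset W$ satisfies

$$|B_1|\ge\frac{\rho}{16}\left(|B_0|-2^{\delta n}\right) \tag{B-3}$$

except with probability at most $2^ne^{-3n}$.

A *test* is a rule that declares whether a function on $W$ *passes* on a set $A\subset W$. The answer must depend only on $A$ and on the values of the function there. Passing on $A$ must imply passing on each nonempty subset of $A$.

**Lemma B3:** Fix a test and a number $K\ge1$. Suppose a random nonnegative quadratic function $g$ passes on each fixed set of at least $K$ words with probability at most $7/8$. Let $\mathcal F$ be a collection of at most $2^{2n(N+1)}$ subsets of $W$.

Then there is an admissible $S\ge0$ that vanishes on a set $W_0$ of at least $2^{(1-\delta)n}$ words, such that every $F\in\mathcal F$ on which $S$ passes satisfies

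$$|F\cap W_0|\le2^{(\theta+\delta)n}+2^{\delta n}K. \tag{B-4}$$

Each table entry of $S$ is zero or a table entry of a possible $g$.

*Proof:* Mark block items with probability $\rho=1/(4q)$, and let $W_0$ be the set of unmarked words. Each word has a mark with probability at most $1/4$. By Markov's inequality, $|W_0|\ge|W|/2$ with probability at least $1/2$.

Apply Lemma B2 to every $F\in\mathcal F$ with $U=12n(N+1)$, so that $T=64qU$. The total failure probability is less than $1/2$. Fix a marking for which $|W_0|\ge|W|/2$ and no failure occurs. Note that $qT\le n^4m^\theta$ and $Tm\le2^{\delta n}$.

Suppose $F$ violates (B-4). By (B-1), Lemma B2 gives more than $mK$ disjoint subfamilies of $F$. For a marked block item $i$, let $F_i$ be the set of words in $F$ whose only marked item is $i$. Call $i$ *heavy* if $|F_i|\ge K$. There are at most $m$ block items, so the sets $F_i$ of the other marked items contain fewer than $mK$ words in total. One of the subfamilies avoids all these words. Hence $F$ has at least $U$ heavy items.

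Now draw an independent copy $g_i$ of $g$ for each marked block item, and put

$$S(\xi)=\sum_{i\in\xi,\ i\text{ marked}}g_i(\xi).$$

This function is admissible, nonnegative, and zero on $W_0$. It equals $g_i$ on $F_i$. If $S$ passes on $F$, then $g_i$ passes on $F_i$ for every heavy $i$. These events are independent, so $S$ passes on $F$ with probability at most $(7/8)^U$. Since $(7/8)^6<1/2$, we have $|\mathcal F|(7/8)^U<1$. Some outcome therefore fails on every $F$ that violates (B-4). ∎

The last lemma plays the role of the full range lemma of Lovett *et al.* (2022). Recall that $b=\lfloor\delta n/(4\log n)\rfloor$.

**Lemma B4:** Make $b$ independent markings of the group items, each with probability $\rho=1/(4\ell b)$. Let $H_i(\xi)$ count the items of $\xi$ marked in the $i$th marking, and put $H=(H_1,\dots,H_b)$. If $A\subset W$ is fixed and $|A|\ge2^{2\delta n}$, then $H(A)\supset\{0,1\}^b$ with probability at least $1/4$.

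*Proof:* For $\omega\in\{0,1\}^b$ let $A_\omega=\{\xi\in A:H(\xi)=\omega\}$. Markov's inequality gives $|A_0|\ge|A|/2$ with probability at least $1/2$.

Fix $\omega$ and $i$ with $\omega_i=0$, and condition on all markings except the $i$th. Apply (B-3) to the words of $A$ whose other counts agree with $\omega$. This gives

$$|A_{\omega+e_i}|\ge\frac\rho{16}\left(|A_\omega|-2^{\delta n}\right),$$

where $e_i$ is the $i$th unit vector. All these inequalities hold except with probability $b\,2^{b+n}e^{-3n}\le1/4$.

When $|A_\omega|\ge2\cdot2^{\delta n}$, the right side is at least $|A_\omega|/n^3$. Also $|A|\,n^{-3b}/2\ge2\cdot2^{\delta n}$. Induction on the number $|\omega|$ of ones gives $|A_\omega|\ge|A|\,n^{-3|\omega|}/2>0$ for all $\omega$. ∎

*Proof of Theorem 3:* Say that a function $g$ passes on $A$ if some affine function is nonnegative on $C\cap\operatorname{aff}p(A)$ and takes the value $g(\xi)$ at $p(\xi)$ for all $\xi\in A$. This is a test.

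Write each facet inequality of $Q_b$ as $f(u)\ge0$ with $f$ affine. Substituting $u_{ij}=\omega_i\omega_j$ gives a quadratic polynomial, written $f[\omega]$. Say that a map $\pi:\{0,1\}^b\to W$ *captures* $f$ if there is an affine function $\hat f$ with

$$\hat f(p(\pi(\omega)))=f[\omega]\ \text{ for all }\omega,\qquad\hat f\ge0\ \text{ on }C\cap E_\pi,$$

where $E_\pi$ is the affine hull of the points $p(\pi(\omega))$.

We claim that, for each nonempty set $\mathcal G$ of facets, some map captures at least half of $\mathcal G$. Suppose not. Draw $f$ uniformly from $\mathcal G$, draw $H$ independently as in Lemma B4, and put

$$g=f[H]+\Lambda\sum_iH_i(H_i-1).$$

For a large constant $\Lambda$ this is a nonnegative quadratic function on $W$. It equals $f[H]$ wherever $H$ is binary.

Let $|A|\ge2^{2\delta n}$. With probability at least $1/4$, we can choose $\pi(\omega)\in A$ with $H(\pi(\omega))=\omega$ for every $\omega$, and this choice does not depend on $f$. If $g$ passes on $A$, then $\pi$ captures $f$. Thus $g$ fails on $A$ with probability at least $1/8$.

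Let $\mathcal F$ consist of the sets $\{\xi:y(\xi)\in\operatorname{aff}y(A)\}$ for nonempty $A\subset W$. Each affine hull is determined by $N+1$ words, so $|\mathcal F|\le2^{n(N+1)}$. Apply Lemma B3 with $K=2^{2\delta n}$, and let $c$ be the costs that Lemma B1 gives for the resulting $S$.

The solutions $z(\xi)$, $\xi\in W_0$, are optimal. So $W_0$ is covered by at most $\kappa(c)$ sets $A\subset W_0$ whose solutions are settled. For such a set, Theorem 1(b) shows that $c^Tz-v^*(c)$ is nonnegative at all points of $C$ with $y\in\operatorname{aff}y(A)$. Hence $S$ passes on a member of $\mathcal F$ containing $A$. By (B-4),

$$\kappa(c)\ge\frac{2^{(1-\delta)n}}{2^{(\theta+\delta)n}+2^{3\delta n}}>2^{(1-\theta-\varepsilon)n}.$$

This contradicts the hypothesis and proves the claim.

Each facet of $Q_b$ is determined by $b(b+1)/2$ vertices, so there are fewer than $2^{b^3}$ facets. Apply the claim repeatedly to the facets not yet captured. This gives maps $\pi_1,\dots,\pi_t$, $t\le b^3$, that together capture them all. Let $\hat f_j$ be the affine function by which $\pi_j$ captures $f$. Consider the system in $(u,p_1,\dots,p_t)$:

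$$p_j\in C\cap E_{\pi_j},\qquad f(u)=\hat f_j(p_j)\ \text{ for each }f\text{ captured by }\pi_j\qquad(j=1,\dots,t).$$

Its projection onto $u$ is convex and satisfies every facet inequality of $Q_b$. It contains the vertex belonging to each $\omega$, as is seen by taking $p_j=p(\pi_j(\omega))$. The projection is therefore $Q_b$. ∎

*Proof of Corollary 3.3:* Facility location entered the argument only through Lemma B1, so it suffices to replace that lemma. Take $\theta=1-\eta/5$, $\varepsilon=\eta/10$, $m=\lfloor\nu^{2-\eta/2}\rfloor$ and $n=\lfloor\nu^\tau\rfloor$ for a small constant $\tau>0$. For large $\nu$, condition (4) holds and $N\le m^\theta$.

Introduce a binary indicator for each group item. The indicator of a table entry is a product of two factors. One covers the first $\lceil h/2\rceil$ groups of its block, and the other covers its remaining groups. Since $2^{wh}\le m$ and $2^w=n^{O(1)}$, there are $n^{O(1)}\sqrt m$ distinct factors. Give a binary variable to each factor and to the partial products used to build it. For small $\tau$ this uses at most $\nu$ variables, and every admissible $S$ is a quadratic polynomial in them.

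Enforce one item per group by a squared penalty. Enforce each product relation $t=uu'$ by the penalty $uu'-2t(u+u')+3t$, which is zero when the relation holds and positive otherwise. With large weights, the optimum is attained at the encoding of a word. This gives the identity in Lemma B1.

As in Corollary 3.1, a formulation of semidefinite size at most $2^{n^\gamma}$ then needs more than $2^{\eta n/10}$ cuts. Any positive $\beta<\tau\min\{\gamma,1\}$ will do. ∎

## Appendix C: Proof of Theorem 4

We keep the notation of Appendix B. We may assume $s\le2^n$, since otherwise (5) follows from $k\ge1$. Let $r_0=1$, and let $r_1(\xi),\dots,r_s(\xi)\ge0$ be the slacks of the inequalities of $C$ at $p(\xi)$. Say that $g$ passes on $A$ if there are $\lambda_0,\dots,\lambda_s\ge0$ with

$$g\le\sum_i\lambda_ir_i\le g+1\quad\text{on }A. \tag{C-1}$$

This is a test.

Mark the group items with probability $\rho=1/(4\ell)$, and let $H(\xi)$ be the number of marked items of $\xi$. Put

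$$g=\Gamma(1-H)^2,\qquad\Gamma=300n.$$

This is the slack function used by Fiorini *et al.* (2015), and the next step is in the spirit of Braun *et al.* (2015). The function $g$ is quadratic, with integer table entries of absolute value at most $600n$.

Fix $A\subset W$ with $|A|\ge K=4(s+1)2^{\delta n}$. Let $A_0$ and $A_1$ be its words with no mark and with one mark. With probability at least $1/2$ we have $|A_0|\ge|A|/2$. There are at most $(s+1)2^n$ distinct sets $A\cap\{r_i>t\}$. Inequality (B-3) holds for all of them except with probability $(s+1)2^{2n}e^{-3n}\le1/4$. Both events therefore occur with probability at least $1/4$.

Suppose they occur and (C-1) holds. Put $\varphi_i=\min\{\lambda_ir_i,\Gamma\}$. Apply (B-3) to $A\cap\{\lambda_ir_i>t\}$ and integrate over $0<t<\Gamma$:

$$\sum_{\xi\in A_1}\varphi_i(\xi)\ge\frac\rho{16}\left(\sum_{\xi\in A_0}\varphi_i(\xi)-\Gamma\,2^{\delta n}\right).$$

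By (C-1), $\sum_i\varphi_i\le1$ on $A_1$ and $\sum_i\varphi_i\ge\Gamma$ on $A_0$. Summing over $i$ gives

$$|A|\ge\frac{\rho\,\Gamma}{16}\left(\frac{|A|}2-(s+1)2^{\delta n}\right)\ge\frac{\Gamma}{256\,\ell}\,|A|>|A|.$$

This is impossible, so $g$ passes on $A$ with probability at most $3/4$.

Let $\mathcal F$ consist of the sets $\{\xi:-1\le L(y(\xi))\le0\}$ with $L$ affine. The sets $\{L\ge0\}$ in $\mathbb R^N$ have VC dimension at most $N+1$. By the bound of Sauer (1972), they induce at most $(|W|+1)^{N+1}\le2^{n(N+1)}$ subsets of $W$. Each member of $\mathcal F$ is an intersection of two such subsets, so $|\mathcal F|\le2^{2n(N+1)}$. Lemmas B3 and B1 now give $S$, $W_0$ and integer costs $c$ in $[0,m^2]$.

Let $L_1,\dots,L_k$ be cuts as in the theorem, and put

$$F_j=\{\xi:v^*(c)-1\le L_j(y(\xi))\le v^*(c)\}\in\mathcal F.$$

No cut exceeds $v^*(c)$ at the lift of an optimal solution, so these sets cover $W_0$. The affine function $c^Tz-L_j(y)$ is nonnegative on $C$. By the Farkas lemma, it equals on $C$ a nonnegative combination of the slacks and the constant 1. At $p(\xi)$ with $\xi\in F_j$, its value lies between $S(\xi)$ and $S(\xi)+1$. Hence $S$ passes on $F_j$, and (B-4) gives

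$$k\ge\frac{2^{(1-\delta)n}}{2^{(\theta+\delta)n}+4(s+1)2^{2\delta n}}\ge\frac{2^{(1-3\delta)n}}{9\max\{s,2^{\theta n}\}}.$$

Since $\delta=\varepsilon/5$ and $n$ is large, (5) follows. ∎
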